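# NP-Hardness of Beating Factor Two for Minimal Signed Angle Sets of Planar Frameworks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Signed angle rigidity theory asks which angle measurements fix the shape of a planar network. For an infinitesimally rigid framework on $n$ vertices, an algorithm of Huang and Jing selects $2n-4$ signed angles between adjacent edges that do so. This number is optimal for Laman graphs and for almost all configurations. However, special configurations can be fixed by fewer angles, though never by fewer than $n-1$. This paper determines the best worst-case approximation ratio for selecting the angles. We show that, for every fixed $\varepsilon\in(0,1)$, it is NP-hard to distinguish frameworks determined by at most $(1+\varepsilon)n$ signed angles from frameworks that need at least $(2-\varepsilon)n$, even when all degrees are at most six. Hence, unless P = NP, no polynomial-time algorithm improves the ratio two of the Huang–Jing algorithm to a smaller constant. Moreover, deciding whether even one angle can be saved is NP-hard for wheels, which have only one edge more than a Laman graph. The results carry over to measurement selection for network localization with two anchors and exact measurements.

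## I. Introduction

Graph rigidity theory provides the conditions under which local measurements determine the shape of a network. Its versions for bearings [2], unsigned angles [3] and signed angles [4], [5] support many localization and formation control protocols. Since each measurement has to be sensed and communicated, it is natural to ask for as few as possible.

For signed angles, this question was formulated in [1] through the global angle index set (GAIS), a set of angles that determines all other angles of a framework. The authors of [1] gave a polynomial-time algorithm that returns a GAIS of size $2n-4$ for every infinitesimally rigid planar framework, and presented its output as minimal. Later, graphical conditions for unsigned angles were obtained in [6], and determining sets of $3n-7$ dihedral angles were constructed for a class of spatial frameworks in [7].

The count $2n-4$ is the dimension of the space of shapes, but a dimension count need not be a lower bound at a particular configuration. In [8], it was shown that certain $n$-gons are determined up to congruence by $n$ distances and angles instead of $2n-3$, that no configuration needs fewer than $n$, and that such savings occur only on a set of measure zero. An algorithm that inspects the coordinates might therefore hope to halve the output of [1] whenever this is possible. Known complexity results do not decide whether it can. The hardness results in [9], [10] concern testing a given set of distance constraints, and the approximation results in [11] concern generic distance rigidity. We are not aware of an earlier hardness result for minimal GAISs.

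In this paper, we show that such an improvement is impossible in the worst case unless P = NP. All results concern infinitesimally rigid planar frameworks with exact rational coordinates, where only angles between adjacent edges may be selected. Our contributions are the following. (i) For every fixed $\varepsilon\in(0,1)$, it is NP-hard to distinguish frameworks with a GAIS of size at most $(1+\varepsilon)n$ from those that need $(2-\varepsilon)n$ angles even for local uniqueness; see Theorem 1. (ii) Consequently, the ratio two attained by the algorithm of [1] is the best constant unless P = NP, and the same holds for localization with two anchors; see Corollaries 1–2. (iii) For Laman graphs, the output of [1] is always minimal. With one additional edge, deciding whether it can be improved is NP-hard; see Theorem 2.

The rest of the paper proceeds as follows. Section II recalls angle index sets and the elementary bounds on their size. Section III introduces two auxiliary frameworks. Section IV combines them to prove the approximation threshold. Section V treats wheels, and Section VI concludes. The longer proofs are collected in Section VII.

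*Notations:* We identify $\mathbb R^2$ with $\mathbb C$ and write $\mathrm i$ for the imaginary unit. A framework $(\mathcal G,p)$ consists of a graph $\mathcal G=(\mathcal V,\mathcal E)$ with $n\ge3$ vertices and a configuration $p\in\mathbb C^n$ with distinct entries. A configuration $q$ has the *same shape* as $p$ if $q=ap+b\mathbf 1_n$ for some $a,b\in\mathbb C$ with $a\ne0$. For an edge $e=(j,k)$, let $p_e\triangleq p_k-p_j$. The *rotation* of $e$ in $q$ is $\arg(q_e/p_e)$ modulo $2\pi$. A displacement $u\in\mathbb C^n$ is *parallel* on $e$ if $u_e/p_e\in\mathbb R$. Thus $q-p$ is parallel on every edge of rotation zero, and the converse holds when $q$ is close to $p$. The bracket $[\cdot]$ is $1$ if the enclosed statement is true and $0$ otherwise.

## II. Preliminaries

In this section, we recall what we need from [1], bound the size of a minimal GAIS, and record a formula for triangles.

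### A. Angle Index Sets and Their Classes

Let $\mathcal T_{\mathcal G}$ be the set of triples $(i,j,k)$ with $(j,i),(j,k)\in\mathcal E$ and $i<k$. The corresponding signed angle is
$$\alpha_{ijk}(p)=\arg\frac{p_k-p_j}{p_i-p_j}\in[0,2\pi).$$
An *angle index set* (AIS) is a subset $\mathcal T\subseteq\mathcal T_{\mathcal G}$. A *solution* of $\mathcal T$ is a configuration $q$ with $\alpha_{ijk}(q)=\alpha_{ijk}(p)$ for all $(i,j,k)\in\mathcal T$. The set $\mathcal T$ is a GAIS if each of its solutions is a solution of $\mathcal T_{\mathcal G}$. As in [1], "minimal" means of least cardinality.

A framework is *infinitesimally signed angle rigid* (ISAR) if the Jacobian of all its signed angles has rank $2n-4$. We use three facts.

- A framework is ISAR if and only if every displacement parallel on all edges has the form $ap+b\mathbf 1_n$ with $a\in\mathbb R$, $b\in\mathbb C$ [1, Theorem 1].
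- In an ISAR framework, every solution of $\mathcal T_{\mathcal G}$ has the same shape as $p$ [1, Theorem 3]. Hence $\mathcal T$ is a GAIS exactly when all its solutions have the same shape as $p$.
- For every ISAR framework, [1, Algorithm 1] returns a GAIS of size $2n-4$ in polynomial time.

**Definition 1.** An AIS of an ISAR framework is a *local angle index set* (LAIS) if all its solutions in some neighborhood of $p$ have the same shape as $p$. The least sizes of a GAIS and of an LAIS are denoted by $\tau$ and $\tau_{\rm loc}$, respectively.

The *angle index graph* of $\mathcal T$ has vertex set $\mathcal E$, and it joins $(j,i)$ to $(j,k)$ for each $(i,j,k)\in\mathcal T$. We call the vertex sets of its components, including singletons, the *classes* of $\mathcal T$. Each class is a connected set of edges of $\mathcal G$. The next lemma is standard; see [1], [5].

**Lemma 1.** The following statements hold.

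(i) A configuration solves $\mathcal T$ if and only if its edge rotations are constant on each class.

(ii) If $\mathcal E'\subseteq\mathcal E$ meets at most $\kappa$ classes, then $|\mathcal T|\ge|\mathcal E'|-\kappa$.

(iii) Every partition of $\mathcal E$ into $\kappa$ connected edge sets is the class partition of an AIS of size $|\mathcal E|-\kappa$.

*Proof:* The change of $\alpha_{ijk}$ is the rotation of $(j,k)$ minus that of $(j,i)$, which gives (i). A class $C$ carries at least $|C|-1$ angles, which gives (ii). For (iii), take a spanning tree of the line graph of each part. ∎

### B. Elementary Bounds

The lower bound below is the angle version of the bound in [8], and the value for Laman graphs appears in [1, Theorem 7]. We include a short proof of both.

**Lemma 2.** Every ISAR framework satisfies $n-1\le\tau_{\rm loc}\le\tau\le2n-4$. If $\mathcal G$ is a Laman graph, then $\tau_{\rm loc}=\tau=2n-4$.

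*Proof:* Suppose $|\mathcal T|\le n-2$. Choose a nonempty set of at most $2n-4$ edges containing all edges used by $\mathcal T$. The displacements parallel on these edges form a real space of dimension at least four. Those of the form $ap+b\mathbf 1_n$ have $a\in\mathbb R$, so they form a subspace of dimension three. For $u$ outside this subspace and small $s\neq0$, the configuration $p+su$ is a solution with a different shape.

If $\mathcal G$ is a Laman graph, the map from $q$ to its $2n-3$ edge rotations is a submersion at $p$, since its differential has a three-dimensional kernel. An AIS with fewer than $2n-4$ elements has at least two classes. One class can then be rotated slightly while all others keep rotation zero, which changes the shape. ∎

Thus [1, Algorithm 1] always returns fewer than $2\tau$ angles. The classical equality case of the Brocard angle inequality shows that it can return more than $\tau$.

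**Example 1.** Place $K_4$ at $0$ and the cube roots of unity $z_0,z_1,z_2$, in counter-clockwise order. In each triangle $(0,z_{l-1},z_l)$, select the signed angle at $z_l$, whose magnitude is $\pi/6$. In any solution the three angles at the center sum to $2\pi$, so the remaining angles $\beta_l$ sum to $\pi/2$. The law of sines gives $\prod_l\sin\beta_l=1/8$. Strict concavity of $\log\sin$ then forces $\beta_l=\pi/6$ for all $l$. Hence $\tau=3<2n-4$.

**Remark 1.** The minimality asserted in [1] for arbitrary ISAR frameworks therefore needs a restriction. The argument there infers the rank of the Jacobian from the dimension of the solution set. This is valid where the rank is locally constant, which for a given graph holds for every AIS at almost all configurations. In particular, the frameworks with $\tau<2n-4$ constructed below are necessarily non-generic.

### C. Rotating the Sides of a Triangle

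**Lemma 3.** Let $g\ne0$, $g^+=\zeta g$ with $\zeta\notin\mathbb R$, and $f=g^+-g$. There are unique $b,c\in\mathbb R$ with
$$\zeta=\frac{\mathrm i-c}{\mathrm i+b}.\tag{1}$$
One has $\operatorname{Im}\zeta>0$ exactly when $b+c>0$. In that case $b=\cot\beta$ and $c=\cot\gamma$, where $\beta$ and $\gamma$ are the angles of the triangle $(0,g,g^+)$ at $g$ and $g^+$. For either sign of $b+c$ and all small $\varphi,\varphi^+,\psi$, put
$$\Lambda=\frac{\cos(\varphi-\psi)+b\sin(\varphi-\psi)}{\cos(\varphi^+-\psi)-c\sin(\varphi^+-\psi)}.\tag{2}$$
Then $\Lambda e^{\mathrm i\varphi^+}g^+-e^{\mathrm i\varphi}g$ is a positive multiple of $e^{\mathrm i\psi}f$.

*Proof:* The imaginary and real parts of $\zeta(\mathrm i+b)=\mathrm i-c$ determine $b$ and then $c$, and $\operatorname{Im}\zeta=(b+c)/(1+b^2)$. If this is positive, the law of sines gives $\zeta=e^{\mathrm i(\pi-\beta-\gamma)}\sin\beta/\sin\gamma$, which is (1) with the stated cotangents.

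By (1), $g=-(b+\mathrm i)f/(b+c)$ and $g^+=(c-\mathrm i)f/(b+c)$. The quotient of the two vectors in the last assertion is therefore
$$\frac{\Lambda e^{\mathrm i(\varphi^+-\psi)}(c-\mathrm i)+e^{\mathrm i(\varphi-\psi)}(b+\mathrm i)}{b+c}.$$
It is real by (2), and it is close to $1$. ∎

## III. Frameworks for Inequalities and Linear Equations

In this section, we construct the two components of the reduction. The first has two real outputs. About one angle per vertex imposes an inequality on them, whereas fixing them takes about two angles per vertex. The second component imposes a linear equation on such outputs.

### A. Strips of Right Triangles

Given $W\ge2$ and integers $c_1,\dots,c_W\ge3$, define $z_0=0$, $z_1=1$, $g_0=1$, and
$$g_l=-(1+\mathrm ic_l)g_{l-1},\qquad z_{l+1}=z_l+g_l,\qquad f_l=z_{l+1}-z_{l-1}\tag{3}$$
for $1\le l\le W$. The points $z_l$ are distinct because $|g_l|>3|g_{l-1}|$. Lemma 3 applies to $(g,g^+,f)=(-g_{l-1},g_l,f_l)$ with $b=0$ and $c=c_l$. Hence the triangle $(z_{l-1},z_l,z_{l+1})$ has a right angle at $z_{l-1}$.

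For a nonzero Gaussian integer $\omega$, the *strip* has its vertices at $\omega z_0,\dots,\omega z_{W+1}$. Its $2W$ edges are $(l,l+1)$ and $(l-1,l+1)$ for $1\le l\le W$, which we also call $g_l$ and $f_l$.

A configuration $q$ of the strip is *admissible* if it fixes the first two vertices and $g_W$ has rotation zero. Its *outputs* are the real numbers
$$x=1-\frac{q_{W+1}-q_W}{\omega g_W},\qquad y=\operatorname{Re}(q_{W+1}-\omega z_{W+1}).\tag{4}$$

**Lemma 4.** For every $W\ge2$, one can choose $c_1,\dots,c_W$ and $\omega$ such that $h\triangleq\operatorname{Re}(\omega g_W)\neq0$ and the following statements hold.

(i) If an admissible $q$ preserves the signed angle between $f_l$ and $g_l$ for every $l$, then $x\ge0$, with equality only if $q=\omega z$.

(ii) Let $C_1,\dots,C_7$ be disjoint nonempty sets of strip edges, none containing $g_W$. Let $\eta\in\mathbb R$, and let $U$ be a neighborhood of $\omega z$. For all sufficiently small $s>0$, there is an admissible $q\in U$ with $(x,y)=(s,s\eta)$ whose rotations are constant on each $C_j$ and zero on all other edges.

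*Proof:* See Section VII-A. ∎

Part (i) uses the extremal principle behind the examples of [8]. Part (ii) is what gives a lower bound against every AIS. Any seven classes inside a strip, however they are arranged, leave all output directions with $x>0$ available.

### B. Funicular Paths

The second component is the funicular polygon of classical graphic statics. Let $v_1,\dots,v_m$ be vertices with integer abscissas $\xi_1<\dots<\xi_m$, and let $\lambda_1,\dots,\lambda_m$ be integers. Put
$$\xi_0=\xi_1-1,\qquad\xi_{m+1}=\xi_m+1,\qquad\mu_0=0,\qquad\mu_t=\mu_{t-1}-\lambda_t.$$
The *funicular path* consists of new vertices $w_0,\dots,w_{m+1}$ with abscissas $\xi_0,\dots,\xi_{m+1}$, path edges $(w_t,w_{t+1})$ of slope $\mu_t$, and vertical edges $(v_t,w_t)$ for $1\le t\le m$. It is placed above the vertices $v_t$, with $w_0$ at an integer height, so all its coordinates are integers.

**Lemma 5.** Prescribe displacements $u(v_1),\dots,u(v_m)$ and $u(w_0)=u(w_{m+1})=0$. They extend to a displacement parallel on all path edges and vertical edges if and only if
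$$\sum_{t=1}^m\lambda_t\operatorname{Re}u(v_t)=0.\tag{5}$$
The extension is then unique and depends linearly on the prescribed values.

*Proof:* Let $a_t=\operatorname{Re}u(w_t)$, so that $a_0=a_{m+1}=0$. The vertical edges require $a_t=\operatorname{Re}u(v_t)$. The path edges require
$$\operatorname{Im}u(w_{t+1})-\operatorname{Im}u(w_t)=\mu_t(a_{t+1}-a_t),\qquad0\le t\le m.$$
The first $m$ of these equations determine the imaginary parts. The last then holds exactly when $\sum_{t=0}^m\mu_t(a_{t+1}-a_t)=0$, and this sum equals $\sum_{t=1}^m\lambda_ta_t$. ∎

## IV. The Approximation Threshold for Minimal GAISs

In this section, we prove the main result and apply it to network localization.

**Theorem 1.** Fix $\varepsilon\in(0,1)$. Given an ISAR framework in $\mathbb R^2$ with integer coordinates, it is NP-hard to distinguish between the cases
$$\tau\le(1+\varepsilon)n\qquad\text{and}\qquad\tau_{\rm loc}\ge(2-\varepsilon)n.$$
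This holds even for graphs with maximum degree at most six and at most $2n-3+n^\varepsilon$ edges.

The reduction starts from the following theorem of Guruswami and Raghavendra.

**Lemma 6 ([12]).** Fix $\delta\in(0,1/2)$. Given a system of linear equations with integer coefficients and three variables per equation, it is NP-hard to distinguish between the following cases: (i) some integer assignment satisfies at least a fraction $1-\delta$ of the equations; (ii) no real assignment satisfies more than a fraction $\delta$.

### A. Construction of the Framework

Set $\delta=\varepsilon/4$ and $W=\lceil240/\varepsilon\rceil$, and fix a strip as in Lemma 4. It depends only on $\varepsilon$. Write the given system as
$$\sum_{j=1}^rA_{kj}\nu_j=B_k,\qquad k=1,\dots,N.\tag{6}$$
We may assume that every variable occurs, so $r\le3N$. Repeating all equations equally often, we may also assume $r+1\le N^\varepsilon$. A set $F\subseteq\{1,\dots,N\}$ is *consistent* if its equations have a common real solution.

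*Step 1: Strips.* Take one strip for each equation. Translate the strips by Gaussian integers so that they lie in the upper half-plane and have disjoint ranges of abscissas. Call the vertices $W$ and $W+1$ of strip $k$ its *terminals* $v_k^-$ and $v_k^+$. Since $h\ne0$, the $2N$ terminals have distinct abscissas. If strip $k$ is admissible in $q=p+u$, then by (4) its outputs satisfy
$$y_k=\operatorname{Re}u(v_k^+),\qquad hx_k=\operatorname{Re}u(v_k^-)-\operatorname{Re}u(v_k^+).\tag{7}$$

*Step 2: Paths.* Consider the $r+1$ equations
$$\sum_{k=1}^NA_{kj}y_k=0\quad(1\le j\le r),\qquad h\sum_{k=1}^N(x_k-B_ky_k)=0.\tag{8}$$
By (7), each has the form (5) with integer coefficients. Add a funicular path for each of them. The $j$th path is attached to the terminals $v_k^+$ with $A_{kj}\ne0$, and the last path is attached to all terminals. Place the paths above the strips, in disjoint ranges of heights.

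*Step 3: Base.* Call the first two vertices of each strip and the two ends of each path *pinned*. There are $P=2N+2(r+1)$ pinned vertices. Add base vertices $o_1,\dots,o_{P+2}$, with $o_t$ at $t-\mathrm i$ for odd $t$ and at $t-2\mathrm i$ for even $t$. Join base vertices whose indices differ by one or two. Join the $t$th pinned vertex to $o_t$ and $o_{t+2}$.

The resulting framework $(\mathcal G,p)$ has distinct integer points and is computable in polynomial time. A base vertex has degree at most $4+2$, a terminal $v_k^+$ has degree at most $2+4$, and every other vertex has degree at most four.

Order the vertices as follows: the base, the pinned vertices, the rest of each strip, and the rest of each path. After deleting the last edge $(w_m,w_{m+1})$ of each path, every vertex other than $o_1,o_2$ has exactly two edges to earlier vertices, and these two edges are not parallel. Hence a displacement that is parallel on all edges and vanishes at $o_1,o_2$ is zero. Since $(o_1,o_2)$ is an edge, the framework is ISAR. The same ordering gives
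$$|\mathcal E|=2n-3+(r+1).\tag{9}$$

There are $N(W+2)$ strip vertices, at most $5N$ interior path vertices, at most $8N$ path ends, and at most $12N$ base vertices. Therefore
$$NW\le n\le N(W+27),\tag{10}$$
and in particular $r+1\le n^\varepsilon$.

Let $\mathcal E_0$ consist of all edges outside the strips together with the edge $g_W$ of each strip. This edge set is connected, and (9)–(10) give
$$|\mathcal E_0|=|\mathcal E|-N(2W-1)\le58N.\tag{11}$$

### B. From Consistent Equations to GAISs

We first show that each equation in a consistent set saves about $W$ angles.

**Lemma 7.** If $F$ is consistent, then $\tau\le2WN-W|F|+58N$.

*Proof:* For each $k\in F$ and $1\le l\le W-1$, make the pair $\{f_l,g_l\}$ of strip $k$ a class. The remaining edges form a connected set $C_0\supseteq\mathcal E_0$, which we take as one further class. Lemma 1(iii) and (11) give an AIS of size
$$|\mathcal E|-(W-1)|F|-1\le2WN-W|F|+58N.$$

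Let $q$ be any solution of this AIS. After a similarity, we may assume that $q$ agrees with $p$ at $o_1$ and $o_2$. Then all edges of $C_0$ have rotation zero. Following the vertex ordering, we find that $q$ agrees with $p$ on the base, on the pinned vertices, and on every strip outside $F$. In particular, $x_k=y_k=0$ for $k\notin F$.

Each strip in $F$ is admissible and preserves all $W$ angles in Lemma 4(i), the last one because $f_W,g_W\in C_0$. Hence $x_k\ge0$ for $k\in F$.

By Lemma 5, the equations (8) hold. If $\nu$ solves the equations indexed by $F$, then
$$\sum_kx_k=\sum_{k\in F}B_ky_k=\sum_{j=1}^r\nu_j\sum_{k=1}^NA_{kj}y_k=0.$$
Thus every $x_k$ is zero, and Lemma 4(i) shows that $q$ agrees with $p$ on all strips. Uniqueness in Lemma 5 gives $q=p$. ∎

### C. From LAISs to Consistent Equations

Given any AIS $\mathcal T$, call a class *free* if it is disjoint from $\mathcal E_0$. Since classes are connected and the strips are vertex-disjoint, each free class lies in one strip. Let $F(\mathcal T)$ index the strips that contain at least seven free classes.

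**Lemma 8.** Every AIS satisfies $|\mathcal T|\ge2W(N-|F(\mathcal T)|)-64N$. If $\mathcal T$ is an LAIS, then $F(\mathcal T)$ is consistent.

*Proof:* Write $F=F(\mathcal T)$. The strips outside $F$ have $2W(N-|F|)$ edges. These edges meet at most $6N$ free classes and, by (11), at most $58N$ other classes. The first assertion follows from Lemma 1(ii).

Suppose that $F$ is not consistent. By linear algebra, there are reals $\eta_k$, $k\in F$, such that
$$\sum_{k\in F}\eta_kA_{kj}=0\quad(1\le j\le r),\qquad\sum_{k\in F}\eta_kB_k=|F|.$$
For each $k\in F$, apply Lemma 4(ii) to seven free classes of strip $k$, with the same small $s>0$ for all $k$. This gives admissible configurations with $(x_k,y_k)=(s,s\eta_k)$. Keep the other strips, the pinned vertices and the base unchanged. Then (8) holds, so Lemma 5 extends the displacement to all paths.

The displacements of the strips can be made arbitrarily small, and the extension is linear. We therefore obtain configurations $q$ arbitrarily close to $p$ in which all edges of $\mathcal E_0$ have rotation zero. The rotations are constant on the chosen free classes and zero on all other classes, so $q$ solves $\mathcal T$.

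Finally, $q$ agrees with $p$ at $o_1$ and $o_2$, while $x_k=s>0$ for $k\in F$. Hence $q$ has a different shape, and $\mathcal T$ is not an LAIS. ∎

We are now in a position to prove the theorem.

*Proof of Theorem 1:* In case (i) of Lemma 6, there is a consistent $F$ with $|F|\ge(1-\delta)N$. Lemma 7 and (10) give
$$\tau\le\Big(1+\delta+\frac{58}W\Big)NW\le(1+\varepsilon)n.$$

By Lemma 8 and (10), every AIS with $|F(\mathcal T)|\le\delta N$ satisfies
$$|\mathcal T|\ge\frac{2W(1-\delta)-64}{W+27}\,n\ge\Big(2-2\delta-\frac{118}W\Big)n\ge(2-\varepsilon)n.\tag{12}$$
In case (ii), every consistent set has at most $\delta N$ elements. By Lemma 8, inequality (12) then applies to every LAIS. ∎

### D. Consequences for Angle Selection and Localization

The obstruction persists even if the algorithm is told that a small GAIS exists.

**Corollary 1.** Assume P ≠ NP and fix $\varepsilon\in(0,1)$. For ISAR frameworks with integer coordinates, the following statements hold.

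(i) No polynomial-time algorithm returns an LAIS with fewer than $(2-\varepsilon)n$ elements on every input with $\tau\le(1+\varepsilon)n$.

(ii) No polynomial-time algorithm always returns a GAIS of size at most $(2-\varepsilon)\tau$, whereas [1, Algorithm 1] always returns one of size less than $2\tau$.

*Proof:* Suppose that an algorithm as in (i) exists. Run it, within its time bound, on the framework constructed from (6). Accept if it returns an AIS $\mathcal T$ for which $F(\mathcal T)$ is consistent and $|F(\mathcal T)|>\delta N$. This can be checked by Gaussian elimination. In case (i) of Lemma 6 we accept, by Lemma 8 and (12). In case (ii) we cannot accept. This proves (i).

An algorithm as in (ii) would contradict (i) for $\varepsilon/4$, since $(2-\varepsilon)(1+\varepsilon/4)<2-\varepsilon/4$. The last assertion follows from Lemma 2. ∎

Now regard $(\mathcal G,p)$ as a sensor network with two anchors. An AIS *localizes* the network if $p$ is its only solution that agrees with $p$ at the anchors.

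**Corollary 2.** Consider ISAR networks with two anchors and exact measurements. Given the framework, it is NP-hard to approximate the least size of a localizing AIS within any constant factor below two, even when the anchors are adjacent.

*Proof:* Each shape has exactly one representative that agrees with $p$ at two given vertices. Hence an AIS localizes the network if and only if it is a GAIS. Apply Theorem 1 with anchors $o_1$ and $o_2$. ∎

**Remark 2.** An AIS with fewer than $2n-4$ elements cannot have a Jacobian of rank $2n-4$. If full rank is required, as for the regular angle index sets of [1], then $2n-4$ is the exact minimum. Our results concern uniqueness of the shape and make no claim about robustness to noise.

## V. Frameworks with One Redundant Edge

By Lemma 2, the output of [1, Algorithm 1] is minimal for every ISAR Laman framework. In this section, we show that one further edge makes the question of minimality intractable. A *wheel* consists of a cycle and a hub adjacent to all vertices of the cycle. It has $2n-2$ edges and becomes a Laman graph when a cycle edge is deleted.

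**Theorem 2.** Fix $\varepsilon\in(0,1)$. Given an ISAR framework in $\mathbb R^2$ with integer coordinates whose graph is a wheel, it is NP-hard to distinguish between the cases
$$\tau\le2n-4-n^{1-\varepsilon}\qquad\text{and}\qquad\tau_{\rm loc}=\tau=2n-4.$$

*Proof:* See Section VII-B. ∎

The edge rotations of a wheel obey one closure equation, whose differential assigns a weight to each edge. An LAIS with fewer than $2n-4$ elements must split the edges into at least three classes of total weight zero. The proof encodes a subset sum instance in these weights.

**Remark 3.** The two theorems are complementary. Theorem 1 gives the optimal ratio but uses up to $n^\varepsilon$ redundant edges. Theorem 2 uses one redundant edge and reaches the exact value $2n-4$, but its gap is only additive. It also relies on the binary encoding of the coordinates.

## VI. Conclusion

We studied how far the number of signed angles selected in [1] can be reduced by a polynomial-time algorithm. Although special ISAR frameworks need only about half of these angles, the ratio two is the best constant unless P = NP. Already for wheels, it is NP-hard to recognize whether any angle can be saved.

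Two questions remain open. One is the best ratio for frameworks with a bounded number of redundant edges. The other is the best ratio for complete graphs, where every angle is available and the sparsity used in Lemma 8 is lost.

## VII. Appendix: Proofs of Lemma 4 and Theorem 2

### A. Proof of Lemma 4

*Part (i).* This part holds for any choice of the parameters. Let $\gamma_l$ be the angle of the $l$th triangle at $z_{l+1}$. In $q$, this triangle has the same orientation and the same angle $\gamma_l$. Let $\beta_l'$ be its angle at $q_{l-1}$. The law of sines gives
$$\frac{|q_{l+1}-q_l|}{|q_l-q_{l-1}|}=\frac{\sin\beta_l'}{\sin\gamma_l}\le\frac1{\sin\gamma_l}=\frac{|g_l|}{|g_{l-1}|}.$$
Multiplying over $l$ yields $x\ge0$. If $x=0$, every $\beta_l'$ is a right angle, so every triangle keeps its shape. Since the first two vertices are fixed, $q=\omega z$.

*Part (ii).* We compute the derivatives of the outputs, choose the parameters, and then construct $q$.

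*Step 1: Derivatives.* Prescribe small rotations $\varphi_l$ of $g_l$ and $\psi_l$ of $f_l$, with $\varphi_0=\varphi_W=0$. By Lemma 3, they are realized by the admissible configuration with $q_{l+1}-q_l=\omega\rho_le^{\mathrm i\varphi_l}g_l$, where
$$\rho_l=\prod_{j=1}^l\frac{\cos(\varphi_{j-1}-\psi_j)}{\cos(\varphi_j-\psi_j)-c_j\sin(\varphi_j-\psi_j)}.\tag{13}$$
Its outputs are
$$x=1-\rho_W,\qquad y=\operatorname{Re}\Big(\omega\sum_{l=1}^W(\rho_le^{\mathrm i\varphi_l}-1)g_l\Big).$$

In what follows, $C$ and $C'$ denote nonempty sets of strip edges not containing $g_W$. Rotate the edges of $C$ by $t$, and put $d_l=[f_l\in C]-[g_l\in C]$. At $t=0$ we have $\dot\rho_l=-\sum_{j\le l}c_jd_j$. Since $\sum_{l=j}^Wg_l=z_{W+1}-z_j$, it follows that
$$\dot x=X(C),\qquad\dot y=\operatorname{Re}\big(\omega\,(Y(C)-z_{W+1}X(C))\big),\tag{14}$$
where
$$X(C)=\sum_lc_ld_l,\qquad Y(C)=\sum_l\big(\mathrm i\,[g_l\in C]\,g_l+c_ld_lz_l\big).$$
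By (3), $\mathrm ig_l=(c_l-\mathrm i)g_{l-1}$. The nonzero contributions of an index $l$ are therefore as follows.

| Edges of index $l$ in $C$ | Term of $X(C)$ | Term of $Y(C)$ |
|---|---|---|
| $f_l$ only | $c_l$ | $c_lz_l$ |
| $g_l$ only | $-c_l$ | $-c_lz_{l-1}-\mathrm ig_{l-1}$ |
| both | $0$ | $(c_l-\mathrm i)g_{l-1}$ |

*Step 2: Choice of the parameters.* Regard $c_1,\dots,c_W$ as indeterminates. The polynomials $z_l$ and $g_{l-1}$ involve only $c_1,\dots,c_{l-1}$. For $l\ge2$, the coefficient of $c_{l-1}$ in $z_l$ is $-\mathrm ig_{l-2}\neq0$.

Let $m(C)$ be the largest index of an edge in $C$. Then $X(C)$ and $Y(C)$ involve only $c_1,\dots,c_{m(C)}$. Call $C$ *paired* if all $d_l$ vanish, or equivalently if $X(C)$ is the zero polynomial. If $C$ is paired, then $Y(C)\ne0$, because its coefficient of $c_{m(C)}$ is $g_{m(C)-1}$.

We claim that
$$\Delta(C,C')\triangleq X(C)Y(C')-X(C')Y(C)$$
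is a nonzero polynomial whenever $m(C')\ge m(C)+3$ and $C,C'$ are not both paired.

If $C$ is paired, then $\Delta=-X(C')Y(C)\ne0$. Otherwise $X(C)\ne0$. Put $m=m(C')$. By the table, the coefficient of $c_m$ in $\Delta$ is one of
$$X(C)z_m-Y(C),\qquad Y(C)-X(C)z_{m-1},\qquad X(C)g_{m-1}.$$
The third is nonzero. Neither $c_{m-1}$ nor $c_{m-2}$ occurs in $X(C)$ or $Y(C)$. Hence the first has a nonzero coefficient of $c_{m-1}$, and the second has a nonzero coefficient of $c_{m-2}$. This proves the claim.

The polynomials $\Delta(C,C')$ in the claim, the polynomials $Y(C)$ for paired $C$, and $g_W$ form a finite family of nonzero polynomials. Choose integers $c_l\ge3$ at which none of them vanishes. For each resulting value $\chi\in\mathbb C\setminus\{0\}$, at most one integer $a$ satisfies $\operatorname{Re}((1+\mathrm ia)\chi)=0$. We can therefore choose $\omega=1+\mathrm ia$ with $\operatorname{Re}(\omega\chi)\ne0$ for all these values. In particular, $h\ne0$.

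*Step 3: Construction of $q$.* There are two edges of each index, so the numbers $m(C_1),\dots,m(C_7)$ take at least four values. Choose $C,C'$ among the seven sets with $m(C')\ge m(C)+3$. Rotate $C$ by $t$ and $C'$ by $t'$, and give all other edges rotation zero.

*Case 1: $C$ and $C'$ are not both paired.* By (14), the Jacobian determinant of $(t,t')\mapsto(x,y)$ at the origin is $\operatorname{Re}(\omega\Delta(C,C'))\ne0$. The inverse function theorem gives the required $q$.

*Case 2: Both sets are paired.* Then $\psi_l=\varphi_l$ for all $l$, and (13) becomes
$$x=1-\prod_{l=1}^W\cos(\varphi_l-\varphi_{l-1}).$$
Thus $x$ vanishes to second order at the origin. Since $\varphi_0=0$, it is positive at all small $(t,t')\ne0$.

Moreover, $\partial y/\partial t=\operatorname{Re}(\omega Y(C))\neq0$ at the origin, so $(y,t')$ are local coordinates. Regard $x$ as a function of them. Fix $t_0>0$ so small that the square $|y|,|t'|\le t_0$ gives configurations in $U$ and $x(0,t_0)>0$. For all sufficiently small $s>0$,
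$$x(s\eta,0)=O(s^2)<s<x(s\eta,t_0).$$
The intermediate value theorem gives $t'\in(0,t_0)$ with $x(s\eta,t')=s$. ∎

### B. Proof of Theorem 2

It is NP-complete to decide whether a list of integers $\sigma_1,\dots,\sigma_m$ has a nonempty sublist with sum zero. Indeed, one appends the negative of the target to an instance of Subset Sum [13].

*Construction.* Let $D=1+\sum_t|\sigma_t|$, $L=(8m)^{\lceil1/\varepsilon\rceil}$ and $k=Lm+1$. Let $a_1,\dots,a_{k-1}$ be the concatenation of the lists $D^j(\sigma_1,\dots,\sigma_m)$ for $0\le j<L$.

If the original list has a nonempty zero-sum sublist, then the new list has $L$ disjoint ones. If it has none, then neither does the new list. To see this, take the least $j$ whose copy is used, divide the sum by $D^j$, and reduce modulo $D$.

Let $S=1+(k+1)\sum_l|a_l|$. Let $M$ be the least integer with $2^M>2^{2k+6}kS$, and put $K=2^MS$. For $1\le l\le k$, define
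$$b_l=K+\sum_{j<l}a_j,\qquad c_l=-2^lS,\qquad z_l=\frac{\mathrm i-c_l}{\mathrm i+b_l}\,z_{l-1},$$
starting from $z_0=1$. The wheel has its hub at $0$ and its cycle at $z_0,\dots,z_k$, so $n=k+2$. Denote the spoke to $z_l$ by $g_l$ and the edge from $z_{l-1}$ to $z_l$ by $f_l$, with indices modulo $k+1$. The coordinates are rationals of polynomial length. Clearing denominators changes no angle, so we work with these coordinates.

For $1\le l\le k$ we have $b_l+c_l>0$. Let $\beta_l,\gamma_l$ be the angles of the triangle $(0,z_{l-1},z_l)$ given by Lemma 3. Its angle $\theta_l$ at the hub satisfies
$$0<\theta_l<\pi-\gamma_l=\arctan(1/|c_l|)<2^{-l}.\tag{15}$$
Thus $0=\arg z_0<\dots<\arg z_k<1$. The points are distinct and all $k+1$ triangles at the hub are non-degenerate. The vertex-ordering argument of Section IV-A shows that the framework is ISAR.

*Case 1: A nonempty zero-sum sublist exists.* Take disjoint nonempty zero-sum index sets $I_1,\dots,I_L\subseteq\{1,\dots,k-1\}$. For each $j$, form the class $\{f_l,g_l:l\in I_j\}$, and put all other edges in a class $C_0$. Every class is connected through the hub. Lemma 1(iii) gives an AIS of size
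$$2n-2-(L+1)=2n-4-(L-1).$$
Since $n\le4Lm$, we have $n^{1-\varepsilon}\le4mL^{1-\varepsilon}\le L/2\le L-1$. It remains to show that this AIS is a GAIS.

Let $q$ be any solution, normalized so that the hub is at $0$ and $q_0=1$. The edges $g_0,f_0,g_k$ belong to $C_0$ and have rotation zero, so $q_k=z_k$.

For $1\le l\le k$, the triangle $(0,q_{l-1},q_l)$ keeps its orientation and its angle $\gamma_l$. Let $\theta_l'$ and $\beta_l'$ be its other angles. Then $\theta_l'$ also satisfies (15), so
$$\varphi_l\triangleq\sum_{j\le l}(\theta_j'-\theta_j)\in(-1,1).$$
This number represents the rotation of $g_l$. Hence the real numbers $\varphi_l$ are constant on each $I_j$ and zero elsewhere. In particular, $\varphi_0=\varphi_k=0$.

Since $\beta_l'-\beta_l=\varphi_{l-1}-\varphi_l$ and $\cot\beta_l=b_l$, the law of sines and concavity of $\log\sin$ give
$$0=\log\frac{|q_k|}{|z_k|}=\sum_{l=1}^k\log\frac{\sin\beta_l'}{\sin\beta_l}\le\sum_{l=1}^kb_l(\varphi_{l-1}-\varphi_l)=\sum_{l=1}^{k-1}a_l\varphi_l=0.$$
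Strict concavity forces $\beta_l'=\beta_l$ for all $l$. Hence $q_l=z_l$ for all $l$.

*Case 2: No nonempty zero-sum sublist exists.* Define $b_0,c_0$ by (1) for the closing triangle, that is, for $\zeta=z_0/z_k$. Then $1-z_k$ is a nonzero real multiple of $c_0+\mathrm i$, so
$$c_0=\frac{\operatorname{Re}(1-z_k)}{\operatorname{Im}(1-z_k)}.$$
For $1\le l\le k$ we have $|z_l/z_{l-1}|\le(2^kS+1)/(K-S)\le2^{k+2-M}<1$. As $k\ge2$, this gives $1/|z_k|\ge2^{2M-2k-4}>4kK$. Therefore
$$|c_0|\ge\frac1{|z_k|}-1>3kK\ge\sum_{l=1}^k(|b_l|+|c_l|).\tag{16}$$

Prescribe small rotations $\varphi_l$ of $g_l$ and $\psi_l$ of $f_l$. Let $\Lambda_l$ be (2) evaluated at $(b_l,c_l,\varphi_{l-1},\varphi_l,\psi_l)$, and put $\Phi=\sum_{l=0}^k\log\Lambda_l$. If $\Phi=0$, then Lemma 3 shows that all these rotations are realized by keeping the hub at $0$ and setting
$$q_l=\Lambda_1\cdots\Lambda_l\,e^{\mathrm i\varphi_l}z_l,\qquad0\le l\le k.$$
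The partial derivatives of $\Phi$ at the origin define edge weights
$$\operatorname{wt}(g_l)=b_{l+1}+c_l,\qquad\operatorname{wt}(f_l)=-(b_l+c_l).$$

Let $|\mathcal T|\le2n-5$. By Lemma 1(ii), $\mathcal T$ has $\kappa\ge3$ classes. We claim that some class has nonzero total weight.

Suppose first that $g_0,f_0,g_k$ lie in three different classes. The weight of the class of $g_0$ is $c_0$ plus a combination of the numbers $b_l,c_l$, $l\ge1$, with coefficients in $\{0,\pm1\}$. It is nonzero by (16).

Otherwise, some class $C$ contains none of these three edges. With $d_l=[f_l\in C]-[g_l\in C]$, its weight is
$$\operatorname{wt}(C)=-\sum_{l=1}^kd_l(b_l+c_l)+\sum_{g_l\in C}a_l=S\sum_{l=1}^kd_l(2^l-2^M)+R,$$
where $|R|\le(k+1)\sum_l|a_l|<S$. If some $d_l$ is nonzero, let $l_0$ be the least such index. The integer multiplying $S$ is not divisible by $2^{l_0+1}$, so $\operatorname{wt}(C)\ne0$. If all $d_l$ vanish, then $\operatorname{wt}(C)$ is the sum of a nonempty sublist of $a_1,\dots,a_{k-1}$, which is nonzero. This proves the claim.

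Restrict $\Phi$ to the $\kappa$-dimensional space of rotations that are constant on classes. By the claim, its differential at the origin is nonzero. Its zero set near the origin is thus a manifold of dimension $\kappa-1\ge2$. This manifold contains arbitrarily small points at which the class rotations are not all equal. They give solutions of $\mathcal T$ arbitrarily close to $p$ with a different shape. Hence $\mathcal T$ is not an LAIS, and $\tau_{\rm loc}=\tau=2n-4$. ∎

## References

[1] J. Huang and G. Jing. Signed angle rigid graphs for network localization and formation control. arXiv:2505.19945, 2025.

[2] S. Zhao and D. Zelazo. Bearing rigidity and almost global bearing-only formation stabilization. *IEEE Transactions on Automatic Control*, 61(5), 2016.

[3] G. Jing, G. Zhang, H. W. J. Lee, and L. Wang. Angle-based shape determination theory of planar graphs with application to formation stabilization. *Automatica*, 105, 2019.

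[4] L. Chen, M. Cao, and C. Li. Angle rigidity and its usage to stabilize multiagent formations in 2-D. *IEEE Transactions on Automatic Control*, 66(8), 2021.

[5] S. Dewar, G. Grasegger, A. Nixon, Z. Rosen, W. Sims, M. Sitharam, and D. Urizar. Angular constraints on planar frameworks. arXiv preprint, 2024.

[6] J. Huang, G. Jing, K. Zhao, and Y. Song. Equivalent graphical conditions for angle rigidity and angle-based network localization. arXiv:2611.02764, 2026.

[7] C. Wan. Signed dihedral-angle rigidity of three-dimensional graphs. arXiv:2612.40483.

[8] A. Borisov, M. Dickinson, and S. Hastings. A congruence problem for polyhedra. *American Mathematical Monthly*, 117(3), 2010. arXiv:0811.4197.

[9] J. B. Saxe. Embeddability of weighted graphs in $k$-space is strongly NP-hard. In *Proceedings of the 17th Allerton Conference on Communication, Control and Computing*, 1979.

[10] T. G. Abbott. Generalizations of Kempe's universality theorem. Master's thesis, Massachusetts Institute of Technology, 2008.

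[11] T. Jordán and S. Villányi. Globally linked pairs and cheapest globally rigid supergraphs. arXiv:2401.09568, 2024.

[12] V. Guruswami and P. Raghavendra. Hardness of solving sparse overdetermined linear systems: A 3-query PCP over integers. *ACM Transactions on Computation Theory*, 1(2), 2009.

[13] M. R. Garey and D. S. Johnson. *Computers and Intractability: A Guide to the Theory of NP-Completeness*. W. H. Freeman, 1979.
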